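\documentclass[twocolumn,aps,prl,longbibliography]{revtex4-2}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The fidelity susceptibility of GUE edge states from a random rank-one source}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give an elementary proof of the distribution of fidelity susceptibilities at
the spectral edge of the Gaussian unitary ensemble (GUE), for a perturbation
drawn independently from the same ensemble. This law was found by Altland
\emph{et al.} from a supermatrix integral. A linear substitution and the
rescaling of one row and column reduce the problem exactly to the fourth moment
of a determinant with a random rank-one source. That moment is a $4\times4$
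Hankel determinant, whose entries tend to Airy functions. The argument controls
the error in the large-dimension limit, holds at any fixed position in the Airy
window, and gives the seven coefficients at the edge itself in closed form.
\end{abstract}

\maketitle

{\it Introduction:---}The fidelity susceptibility $g$ measures how fast an
eigenstate turns when its Hamiltonian is perturbed. In the bulk of a
$D$-dimensional GUE it is of order $D$, and its distribution is
known~\cite{Sierant,Penner}. Altland, van der Heijden, Micklitz, Rozali and
Telles de Miranda~\cite{Altland} discovered that the first levels above the
edge are far stiffer. Their main result is that, for large $D$,
\begin{equation}
\label{eq:old}
P(g)\propto p\big(g/D^{1/3}\big)\,e^{-D/(12g^3)},
\end{equation}
where $p(x)$ is a combination of the seven powers
$x^{-5/2},x^{-7/2},\dots,x^{-17/2}$.

Two derivations are available. The original one writes the Fourier transform of
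$P$ as a ratio of six determinants. It passes to a supermatrix integral, applies
the supersymmetric Itzykson--Zuber formula, does six radial integrals, and
inverts the transform at a saddle point. Telles de Miranda and
Micklitz~\cite{TM} later avoided supermatrices, and also treated the orthogonal
class, by adapting the method of Sierant \emph{et al.}~\cite{Sierant}, which
builds on Ref.~\cite{FS}. They expand the fourth power of a Schur complement.
This leaves four resolvent moments, to be extracted from derivatives of a
four-source generating function at coinciding sources. At the edge the terms of
that expansion cancel down to relative order $D^{-4/3}$.

In this Letter we show that the expansion is unnecessary. The weight that
carries the dependence on $g$ can be absorbed into a single diagonal entry of
the matrix, where it acts as a random rank-one source. This is the new step.
What remains is a known duality~\cite{BH,Desrosiers}, which we prove in a few
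lines, and the limit of a one-dimensional integral, needed to leading order
only. From random matrix theory, the proof of our theorem takes nothing but the
joint density of GUE eigenvalues.

{\it Fidelity susceptibility at the edge:---}As in the calculation of
Ref.~\cite{Altland}, let $H$ and $V$ be independent $D\times D$ Hermitian
matrices with weights $e^{-\frac D2\tr H^2}$ and $e^{-\frac D2\tr V^2}$. An
eigenstate $|l\rangle$ of $H$ has susceptibility
\begin{equation}
g^{(l)}=\sum_{m\ne l}\frac{|\langle m|V|l\rangle|^2}{(E_m-E_l)^2},
\end{equation}
and the object of interest is the joint density
\begin{equation}
P_E(g)=\sum_l\big\langle\delta(E-E_l)\,\delta(g-g^{(l)})\big\rangle .
\end{equation}
The answer involves the Airy moments
\begin{equation}
\label{eq:Airy}
A_k=\partial_\varepsilon^k\Ai(-\varepsilon)
=\int_{1-i\infty}^{1+i\infty}\frac{du}{2\pi i}\,u^k e^{u^3/3+\varepsilon u}
\end{equation}
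through the polynomial, of degree at most four,
\begin{equation}
\label{eq:W}
W(w)=\det\big[A_{j+k+1}+wA_{j+k}\big]_{j,k=0}^{3}.
\end{equation}
We write $\mathcal N(\mu,\sigma^2)$ for the real Gaussian law with mean $\mu$
and variance $\sigma^2$.

\medskip
\noindent{\bf Theorem.} {\it Let $E=-2+\varepsilon D^{-2/3}$ and $g=D^{1/3}x$.
As $D\to\infty$,
\begin{equation}
\label{eq:limit}
D^{-1/3}P_E(g)=f_\varepsilon(x)+O(D^{-1/3}),
\end{equation}
uniformly for $\varepsilon$ and $x$ in compact subsets of $\mathbb R$ and
$(0,\infty)$, respectively. Here
\begin{equation}
\label{eq:f}
f_\varepsilon(x)=\frac{\sqrt\pi}{12}\,x^{-9/2}\,
e^{-\frac1{12x^3}-\frac\varepsilon x}\,\big\langle W(w)\big\rangle ,
\end{equation}
and the average is over $w\sim\mathcal N(\frac1{2x},\frac x2)$. For fixed
$\varepsilon$ the convergence also holds in $L^1(0,\infty)$. At
$\varepsilon=0$,
\begin{align}
f_0(x)&=\frac{\sqrt\pi}{12}\Ai(0)^4\,p(x)\,e^{-1/(12x^3)},\nonumber\\
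p(x)&=c_5x^{-5/2}+c_7x^{-7/2}+\dots+c_{17}x^{-17/2},
\label{eq:f0}
\end{align}
where, with $r=-\Ai'(0)/\Ai(0)=0.729011\ldots$,}
\begin{align}
c_5&=\tfrac34(8r^3-3), & c_7&=r^2,\nonumber\\
c_9&=7r-15r^4, & c_{11}&=\tfrac{15}4-8r^3,\nonumber\\
c_{13}&=\tfrac12r^2, & c_{15}&=\tfrac12(3r^4-r),\nonumber\\
c_{17}&=\tfrac1{16}(8r^3-3).
\label{eq:c}
\end{align}

After division by $c_5=0.07463$, the coefficients round to $1$, $7.12$,
$11.61$, $8.72$, $3.56$, $0.79$ and $0.08$. These are the numbers of
Ref.~\cite{Altland}, so Eq.~\eqref{eq:old} is the case $\varepsilon=0$.
Elsewhere in the window the coefficients change and the factor
$e^{-\varepsilon/x}$ appears. We now prove the theorem.

{\it A random source:---}Multiplying $H$ and $V$ by $\sqrt D$ leaves $g$
unchanged and makes both matrices \emph{standard} GUE, with weight
$e^{-\tr M^2/2}$ and all entries of unit variance. In dimension $N$ the
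eigenvalues of such a matrix have density~\cite{AGZ}
\begin{equation}
\label{eq:jpdf}
\frac{\Delta(\lambda)^2\,e^{-\sum_j\lambda_j^2/2}}{(2\pi)^{N/2}\prod_{j=1}^Nj!},
\end{equation}
where $\Delta$ is the Vandermonde determinant. Take $D\ge3$ and set
\[
n=D-2,\qquad a=-\sqrt D\,E,\qquad K=M+a,
\]
with $M$ standard GUE of dimension $n+1$.

Fix one of the $D$ eigenvalues at $-a$. By Eq.~\eqref{eq:jpdf}, the others are
those of $M$, weighted by $(\det K)^2$. By unitary invariance of $V$, the
elements $\langle m|V|l\rangle$ form an independent vector
$v\in\mathbb C^{n+1}$ with density $\pi^{-n-1}e^{-|v|^2}$. Hence
\[
P_E(g)=\sqrt{\frac D{2\pi}}\,\frac{e^{-a^2/2}}{(n+1)!}
\Big\langle(\det K)^2\,\delta\big(g-|K^{-1}v|^2\big)\Big\rangle .
\]
Substitute $v=K\psi$, which has real Jacobian $(\det K)^2$. The average over
$K$ depends only on $|\psi|$, so we may put $\psi=\sqrt g\,e_1$ in it. Since
$\pi^{-n-1}\int d\psi\,\delta(g-|\psi|^2)=g^n/n!$, we obtain
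\begin{equation}
\label{eq:tilt}
P_E(g)=\sqrt{\frac D{2\pi}}\,\frac{e^{-a^2/2}g^n}{n!\,(n+1)!}
\Big\langle(\det K)^4e^{-g|Ke_1|^2}\Big\rangle .
\end{equation}
References~\cite{Sierant,TM} reach this representation by Fourier
transformation. From here on we proceed differently.

Let $t=1/(1+2g)$. The weight $e^{-g|Ke_1|^2}$ is Gaussian and involves only the
first column. It has mean
\[
\sqrt t\;e^{-a^2(1-t)/2}\,(1+g)^{-n}.
\]
Once normalized, it changes the law of $K_{11}$ to $\mathcal N(at,t)$ and the
variance of the other $n$ entries of that column to $1/(1+g)$. The entries stay
independent.

Now multiply the first row and the first column by $\sqrt{1+g}$. This
multiplies $\det K$ by $1+g$ and makes the off-diagonal entries standard again.
Because $t(1+2g)=1$, the corner entry acquires mean and variance
\[
at(1+g)=a-atg,\qquad t(1+g)^2=1+tg^2 .
\]
It is therefore distributed as $M_{11}+a-\theta$, with an independent
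\begin{equation}
\label{eq:theta}
\theta\sim\mathcal N(atg,\,tg^2).
\end{equation}
In other words, the rescaled matrix is an ordinary GUE with a random rank-one
source. Defining
\[
F(\theta)=\big\langle\det(M+a-\theta e_1e_1^\dagger)^4\big\rangle_M ,
\]
we have the exact formula
\begin{equation}
\label{eq:exact}
P_E(g)=\sqrt{\frac{Dt}{2\pi}}\,\frac{e^{-a^2+a^2t/2}}{n!\,(n+1)!}\,
\frac{g^n\,\langle F(\theta)\rangle_\theta}{(1+g)^{n+4}} .
\end{equation}

{\it Duality:---}With $B$ a standard $4\times4$ GUE matrix, we claim that
\begin{equation}
\label{eq:dual}
F(\theta)=\big\langle\det(a+iB)^n\det(a-\theta+iB)\big\rangle_B .
\end{equation}
This is a case of the duality of Br\'ezin and Hikami~\cite{BH}. The proof below
is a matrix version of the argument of Desrosiers~\cite{Desrosiers}.

Consider the polynomial $G(X,Y)=\det(X\otimes1+1\otimes Y)$ in Hermitian
matrices of dimensions $n+1$ and $4$. The flat Laplacian in $X$ acts as
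$\nabla_X^2G=\langle\partial_\lambda^2G(X+\lambda M,Y)\rangle_M$ at
$\lambda=0$. For invertible $Q$ one has, at $\lambda=0$,
\[
\frac{\partial_\lambda^2\det(Q+\lambda T)}{\det Q}
=(\tr Q^{-1}T)^2-\tr\big(Q^{-1}TQ^{-1}T\big).
\]
Take $X$ and $Y$ diagonal with $G\neq0$, put
$R_{\mu j}=1/(X_{\mu\mu}+Y_{jj})$, and use $T=M\otimes1$. Averaging over $M$
gives
\[
\frac{\nabla_X^2G}{G}=\sum_\mu\Big(\sum_jR_{\mu j}\Big)^2
-\sum_j\Big(\sum_\mu R_{\mu j}\Big)^2 .
\]
Exchanging the roles of $X$ and $Y$ reverses the sign. By unitary invariance
and continuity, $\nabla_X^2G=-\nabla_Y^2G$ everywhere. The two Laplacians
commute, so $e^{\nabla_X^2/2}G=e^{-\nabla_Y^2/2}G$, both series being finite.
These operators are Gaussian averages, and the identity reads
\[
\langle G(X+M,Y)\rangle_M=\langle G(X,Y+iB)\rangle_B .
\]
The choice $X=a-\theta e_1e_1^\dagger$, $Y=0$ is Eq.~\eqref{eq:dual}.

Next, let $z_1,\dots,z_4$ be the eigenvalues of $a+iB$. Using
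Eq.~\eqref{eq:jpdf} with $N=4$, and $i^{12}=1$ in the squared Vandermonde
determinant, we find
\begin{equation}
\label{eq:four}
F=\frac{\pi^2}{72}\int\Delta(z)^2\prod_{j=1}^4
(z_j-\theta)\,z_j^n\,e^{(z_j-a)^2/2}\,\frac{dz_j}{2\pi i}.
\end{equation}
The integrand is entire and has Gaussian decay in vertical strips, so any
upward vertical lines may serve as contours.

{\it The edge limit:---}Put $h=n^{-1/3}$ and define $u$, $w$, $\eta$ by
\begin{gather*}
z=\sqrt n\,(1+hu),\qquad \theta=\sqrt n\,(1-hw),\\
a=\sqrt n\,(2-\eta h^2).
\end{gather*}
Since $a=2\sqrt D-\varepsilon D^{-1/6}$, we have $\eta=\varepsilon+O(h)$. All
estimates below are uniform for bounded $\varepsilon$. In the new variables,
$z-\theta=n^{1/6}(u+w)$ and
\begin{gather*}
z^ne^{(z-a)^2/2}=n^{n/2}\,e^{(a-\sqrt n)^2/2}\,e^{S(u)},\\
S(u)=\eta u+n\big[\ln(1+hu)-hu+\tfrac12h^2u^2\big].
\end{gather*}
Expanding the two Vandermonde determinants gives Andr\'eief's identity
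$\int\Delta(u)^2\prod_{j=1}^4d\nu(u_j)=4!\det[\int u^{j+k}d\nu]_{j,k=0}^3$. It
turns Eq.~\eqref{eq:four} into
\begin{equation}
\label{eq:FW}
F=\frac{\pi^2}3\,n^{2n+10/3}\,e^{2(a-\sqrt n)^2}\,W_n(w),
\end{equation}
where $W_n$ is the determinant \eqref{eq:W} with $A_k$ replaced by
\[
A_{k,n}=\int_{1-i\infty}^{1+i\infty}\frac{du}{2\pi i}\,u^ke^{S(u)} .
\]

These integrals converge to those of Eq.~\eqref{eq:Airy}. Indeed,
$S'(u)=\eta+u^2/(1+hu)$ implies
\[
|S(u)-\eta u-u^3/3|\le h|u|^4/4\qquad(\re u\ge0).
\]
On the contour $u=1+i\tau$, the inequalities $\ln(1+s)\le s$ and $h\le1$ give
\[
\re S(u)-S(1)\le-\frac{2+h}{2(1+h)^2}\,\tau^2\le-\frac38\tau^2 ,
\]
while $\re u^3/3=1/3-\tau^2$. As
$|e^\alpha-e^\beta|\le|\alpha-\beta|\max(|e^\alpha|,|e^\beta|)$, the functions
$e^{S(u)}$ and $e^{u^3/3+\varepsilon u}$ differ there by at most
$Ch|u|^4e^{-3\tau^2/8}$. Thus $A_{k,n}=A_k+O(h)$, and the coefficients of $W_n$
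equal those of $W$ up to $O(h)$.

It remains to collect the scalar factors. Let
\[
y=h\big(g+\tfrac12\big),\qquad\text{so that}\qquad t=\frac h{2y}\in(0,1).
\]
Then $1+g=(1+t)y/h$ and $g/(1+g)=e^{-2\artanh t}$. Also,
$-a^2+2(a-\sqrt n)^2=\eta^2h-2n$. Inserting Eq.~\eqref{eq:FW} into
Eq.~\eqref{eq:exact} gives, still exactly,
\begin{equation}
\label{eq:final}
P_E(g)=\frac{\sqrt\pi}{12}\,C_D\,\frac{y^{-9/2}}{(1+t)^4}\,e^{-\phi}\,
\big\langle W_n(w)\big\rangle .
\end{equation}
By Stirling's formula, the constant is
\[
C_D=\frac{2\pi\sqrt D\,n^{2n+11/6}e^{\eta^2h-2n}}{n!\,(n+1)!}
=D^{1/3}\big(1+O(h)\big).
\]
The exponent is $\phi=2n\artanh t-a^2t/2$, that is,
\begin{equation}
\label{eq:phi}
\phi=\frac1{12y^3}+\frac{\eta-\eta^2h^2/4}{y}
+2n\Big(\frac{t^5}5+\frac{t^7}7+\cdots\Big).
\end{equation}
Finally, $tg=(1-t)/2$ turns Eq.~\eqref{eq:theta} into
\begin{equation}
\label{eq:w}
w\sim\mathcal N\Big(\frac1{2y}+\frac{\eta h(1-t)}2,\ \frac{(1-t)^2y}2\Big).
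\end{equation}

For $x$ in a compact subset of $(0,\infty)$ we have $y=x+O(h)$ and $t=O(h)$,
and the last term of Eq.~\eqref{eq:phi} is $O(h^2)$.
Equations~\eqref{eq:final}--\eqref{eq:w} then prove Eqs.~\eqref{eq:limit} and
\eqref{eq:f}.

For arbitrary $x>0$ that last term is positive, $y\ge x$, and
$|\langle W_n(w)\rangle|\le C(y^2+y^{-4})$. Therefore
\begin{align*}
D^{-1/3}P_E(g)&\le C\,y^{-9/2}(y^2+y^{-4})\,e^{-\frac1{12y^3}+\frac Cy}\\
&\le C'(1+y)^{-5/2}\le C'(1+x)^{-5/2},
\end{align*}
and dominated convergence gives the limit in $L^1$.

{\it The seven coefficients:---}At $\varepsilon=0$, integration by parts in
Eq.~\eqref{eq:Airy} gives $A_2=0$ and $A_{k+2}=-kA_{k-1}$. In units of
$\Ai(0)$,
\[
(A_0,\dots,A_7)=(1,\,r,\,0,\,-1,\,-2r,\,0,\,4,\,10r).
\]
Hence $W(w)/\Ai(0)^4$ equals
\begin{align*}
&\begin{vmatrix}
r+w&rw&-1&-2r-w\\
rw&-1&-2r-w&-2rw\\
-1&-2r-w&-2rw&4\\
-2r-w&-2rw&4&10r+4w
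\end{vmatrix}\\[3pt]
&\quad=(8r^3-3)w^4+(12r^4-4r)w^3+2r^2w^2\\
&\qquad+(12-28r^3)w+10r-24r^4 .
\end{align*}
The moments of $\mathcal N(\frac1{2x},\frac x2)$ are
\begin{align*}
\langle w\rangle&=\frac1{2x},&
\langle w^2\rangle&=\frac1{4x^2}+\frac x2,\\
\langle w^3\rangle&=\frac1{8x^3}+\frac34,&
\langle w^4\rangle&=\frac1{16x^4}+\frac3{4x}+\frac{3x^2}4 .
\end{align*}
Substituting them into Eq.~\eqref{eq:f} and collecting powers of $x$ yields
Eqs.~\eqref{eq:f0} and \eqref{eq:c}. This completes the proof.
\hfill$\square$

{\it Discussion:---}The integral of $P_E(g)$ over $g$ is the mean level
density. Convergence in $L^1$ thus identifies $\int f_\varepsilon\,dx$ with the
classical edge density
$\varepsilon\Ai(-\varepsilon)^2+\Ai'(-\varepsilon)^2>0$~\cite{Forrester}. It
also shows that the normalized distribution of $x$, given a level at $E$,
converges in total variation. This offers a check on all constants:
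integrating Eq.~\eqref{eq:f0} term by term gives $0.06699$, which agrees with
$\Ai'(0)^2$.

Each feature of Eq.~\eqref{eq:old} now has a simple origin. The factor
$e^{-D/(12g^3)}$ is the cubic term of $\artanh t$, whose linear term cancels at
the edge. The seven powers are those present in the first four moments of one
Gaussian variable. The cancellation mentioned in the introduction is built into
the product $\prod_j(z_j-\theta)$, each factor of which is small on the scale
$\sqrt n$. For $g\sim D^{1/3}$ the source lies in the critical window of the
rank-one deformed GUE~\cite{Peche}. For a deterministic source in that window,
Airy limits of products of characteristic polynomials were obtained by
Desrosiers and Liu~\cite{DL}, and Eq.~\eqref{eq:FW} is an elementary instance.

The exact formula \eqref{eq:final} is organized by $g+\frac12$ rather than $g$.
This suggests an origin for the shift $g\to g+0.47$ fitted to numerical data in
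Ref.~\cite{Altland}, although we have not computed the full first correction.

Our subject has been the random matrix law, and the string theory
interpretation given in Ref.~\cite{Altland} plays no role in its proof. The end
matter carries the limit law over to other determinantal ensembles, assuming
convergence to the Airy kernel and a bound on the mean number of levels.

\appendix

\section{Other ensembles with an Airy edge}

Reference~\cite{Altland} formulates the problem for invariant ensembles and
calculates with the Gaussian one. The passage between the two is a standard
truncation argument, which the proof above does not use.

Keep $V$ as before, independent of $H$. Suppose that in a coordinate
$s=\kappa D^{2/3}(E-E_{\rm edge})$, with $\kappa>0$ fixed, the levels of $H$
form a determinantal process with a continuous, real symmetric kernel
$\mathcal K_D$. This is the case for weights $e^{-D\tr U(H)}$ with continuous
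confining $U$. Assume that

(a) $\mathcal K_D(s,s')\to\int_0^\infty\Ai(q-s)\Ai(q-s')\,dq$ locally
uniformly;

(b) $\int_{-L}^L\mathcal K_D(s,s)\,ds\le CL^{3/2}$ for all $L\ge1$ and all $D$.

\noindent Then, given a level at a fixed $s=\varepsilon$, its rescaled
susceptibility $g/(\kappa^2D^{1/3})$ converges in distribution to the law with
density $f_\varepsilon/\int f_\varepsilon$.

To see this, note that the rescaled susceptibility is
$\sum_m\xi_m/(s_m-\varepsilon)^2$, with independent exponential variables
$\xi_m$ of mean one. The other levels $s_m$ are determinantal with
kernel~\cite{ST}
\[
\mathcal K_D^\varepsilon(s,s')=\mathcal K_D(s,s')
-\frac{\mathcal K_D(s,\varepsilon)\mathcal K_D(\varepsilon,s')}
{\mathcal K_D(\varepsilon,\varepsilon)} .
\]
The part of the sum with $|s_m|\le L$ has as its Laplace transform the Fredholm
determinant $\det(1-\chi\mathcal K_D^\varepsilon)$ on $[-L,L]$. Here
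$\chi(s)=\lambda/[\lambda+(s-\varepsilon)^2]\le1$, and $\lambda>0$ is the
Laplace variable. By (a) and Hadamard's inequality, this determinant has a
limit that does not depend on the ensemble.

Since $\mathcal K_D^\varepsilon(s,s)\le\mathcal K_D(s,s)$, summing (b) over
dyadic intervals bounds the mean of the remaining part by $O(L^{-1/2})$ for
large $L$, uniformly in $D$. Letting $D\to\infty$ and then $L\to\infty$, we
find the same limiting Laplace transform for every ensemble obeying (a) and
(b).

The GUE is one of these ensembles. It obeys (a) with $\kappa=1$~\cite{AGZ}. It
obeys (b) because its mean level counting function differs from $D$ times the
semicircle distribution function by $O(1)$, uniformly in energy~\cite{GT}. The
theorem therefore identifies the common limit.

\end{document}
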